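# A Degree Threshold for Polynomial Decision Rules in Robust Flows with Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a robust flow with losses, every node passes on only a fraction of its inflow, and up to $K$ nodes turn out to be worse than expected. A common simplification requires the flow to be an affine or polynomial function of the scenario. We ask which degree gives an approximation guarantee that is independent of the size of the network. We use a discrete budgeted uncertainty set, allow flow to be discarded, and assume that a bad node keeps at least a fraction $q\in(0,1)$ of its nominal survival rate.

For every degree $1\le d<K$, such a guarantee exists if and only if $q>q^*(d,K)$. Here $q^*$ is the largest ratio of a geometric distribution whose first $d$ moments can be matched on $\{0,\dots,K-1\}$. It equals $1-1/K$ for affine rules and $1-2/K$ for quadratic rules. For $q<q^*$, the rules already fail on a single path, where they deliver an amount that is exponentially small in its length.

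For fixed $q$, the smallest sufficient degree is $\frac{1-q}{1+q}K+O(K^{1/3}\log^{2/3}K)$. Above this window, polynomial rules match every routing that is fixed in advance up to a factor $1-1/K$, in every scenario.

**Keywords:** flow with losses; adjustable robustness; random recourse; polynomial decision rules; moment problem

## 1 Introduction

Flows with losses describe systems in which only a part of what enters a node leaves it again, see, e.g., [Way99]. Goerigk and Ndiaye [GN16] use them to plan evacuations. In their model, a planner first improves the safety of some nodes. Then up to $K$ nodes take their worse survival rate, and finally the evacuees are routed. One of their solution methods restricts the flow to affine functions of the scenario, following [BTGGN04]. In their experiments this method is hard to solve and is competitive only on small instances.

We ask whether more computing power or a higher degree could make such a method reliable. As an example, consider a long street without junctions, on which each bad node lets a fraction $q$ of the evacuees pass. There is nothing to decide, and the worst-case outcome is $q^K$. A decision rule still has to account for the survivors on every arc, and after $x$ bad nodes their number is $q^x$, which has degree $K$. A rule of lower degree must therefore discard some flow. It may discard anywhere, and it may use its knowledge of all bad nodes, including those further ahead. We show that this example decides whether a guarantee exists for all networks.

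We briefly review related work. For fixed recourse and uncertain right-hand sides, affine rules are well understood. Under nonnegativity assumptions, their worst-case ratio is of order $\sqrt m$ for $m$ constraints [BG12]. El Housni and Goyal [EG21] prove a ratio $O(\log n/\log\log n)$ for budgeted uncertainty and a nonnegative recourse matrix with $n$ columns. They also show that the ratio is unbounded for network matrices, which is the closest negative result we know. Leclère [Lec26] characterizes when affine rules are exact for all right-hand sides. For uncertain recourse matrices, static solutions of packing problems are analyzed in [BGL15, AGL19]. Polynomial rules are proposed as a hierarchy in [BIP11], and path-based and arc-based robust flows under arc failures are compared in [BNS13, BKLW22]. We are not aware of an earlier result that locates the level of the polynomial hierarchy at which a guarantee begins for flows with uncertain losses.

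Our proofs use several known tools. Symmetrization of polynomials is due to Minsky and Papert [MP69]. Ramsey's theorem is used to make a strategy order-invariant, as in [Yao81, NS95]. The duality for discrete moment problems is classical [Pré90]. The Taylor coefficients of the $d$-th power of a Blaschke factor are known to change their behavior at index $d(1+q)/(1-q)$, in a window of order $d^{1/3}$, see [BFZ21]. This is the origin of our constant, and we prove the estimates we need directly. The related question of approximating the exponential function in absolute error on a real interval is settled in [AA22].

**Contributions and overview.** Section 2 describes the model. In Section 3, we reduce the worst case of degree-$d$ rules to a linear program with $d+1$ variables and derive the exact threshold. Section 4 determines the degree that is needed for large $K$. In Section 5, we draw consequences for the choice of improvements and for the affine counterpart of [GN16]. Section 6 concludes the paper. The two longer proofs are given in the appendices.

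## 2 Flows with Losses and Decision Rules

### 2.1 Model

Let $G=(V,A)$ be a directed graph with source $s$ and sink $t$, in which no arc enters $s$ or leaves $t$. We write $V'=V\setminus\{s,t\}$. There is a supply $S$, and each arc $a$ has a capacity $u_a$. Each node $j\in V'$ has survival rates $0\le\underline p_j\le\overline p_j$ and a possible improvement $0\le \hat p_j\le1-\overline p_j$. The improvements $z\in\{0,1\}^{V'}$ must satisfy a budget constraint $\sum_jc_jz_j\le B$.

A *scenario* is a set $w\subseteq V'$ of at most $K$ bad nodes. We set $p_j(z,w)=\underline p_j+\hat p_jz_j$ for $j\in w$, and $p_j(z,w)=\overline p_j+\hat p_jz_j$ otherwise. A flow is feasible if

$$\sum_{(s,i)\in A}f_{si}\le S,\qquad 0\le f_a\le u_a\quad\forall a\in A,\tag{1}$$

$$\sum_{(j,k)\in A}f_{jk}\le p_j(z,w)\sum_{(i,j)\in A}f_{ij}\quad\forall j\in V'.\tag{2}$$

Its value is the inflow of $t$. The inequality in (2) is also used in the affine counterpart of [GN16].

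We denote by $\mathrm{OPT}$ the two-stage optimum, where $z$ is chosen first, then the worst scenario, and then the best flow. By $\mathrm{NOM}$ we denote the optimum for the single scenario $w=\emptyset$. An instance is *$q$-bounded*, for $q\in(0,1)$, if $\underline p_j\ge q\,\overline p_j$ for all $j\in V'$.

### 2.2 Rules and Plans

A *rule of degree $d$* assigns to every scenario a feasible flow of the form

$$f_a(w)=\sum_{T\subseteq w,\ |T|\le d}\Phi_a(T),\tag{3}$$

with arbitrary real coefficients. This covers all polynomials of degree at most $d$ in the survival rates. As each rate takes at most two values, it also covers all sums of functions that depend on at most $d$ nodes each. Möbius inversion gives

$$\Phi_a(T)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}f_a(U).\tag{4}$$

Let $\mathrm{OPT}_d$ be the best worst-case value over all improvements and all rules of degree $d$. Since every function of the scenario has the form (3) with $d=K$, we have $\mathrm{OPT}_K=\mathrm{OPT}$.

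A *plan* consists of improvements $z$ and amounts $\lambda_R\ge0$ sent along simple $s$–$t$ paths $R$, such that the resulting flow is feasible for $w=\emptyset$. The routes do not react to the scenario. In scenario $w$, the plan delivers $\sum_R\lambda_R\prod_{j\in R\cap V'}p_j(z,w)$. If $\mathrm{FIX}$ is the best worst-case value of a plan, then every $q$-bounded instance satisfies

$$q^K\,\mathrm{NOM}\le\mathrm{FIX}\le\mathrm{OPT}\le\mathrm{NOM}.\tag{5}$$

Only the first inequality needs an argument, namely the usual path decomposition. Among the optimal nominal flows, take one that minimizes $\sum_af_a$. Then (2) is tight and no flow enters a node with rate zero, as otherwise an incoming arc could be reduced. The support is acyclic, since all rates are at most one and flow on a cycle could be cancelled. Splitting the flow proportionally at each node gives a plan with nominal value $\mathrm{NOM}$. In every scenario, each route keeps at least a fraction $q^K$ of what it delivers nominally.

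### 2.3 Corridors

The *corridor* $\mathcal C_n$ is the path $s,1,\dots,n,t$ with unit supply, unit capacities, $\overline p_j=1$, $\underline p_j=q$ and $\hat p_j=0$. We write $f_0$ for the flow leaving $s$ and $f_j$ for the flow leaving $j$. The constraints are $f_0(w)\le1$ and

$$0\le f_j(w)\le f_{j-1}(w),\qquad f_j(w)\le qf_{j-1}(w)\ \text{ if }j\in w.\tag{6}$$

For $n\ge K$, we have $\mathrm{NOM}=1$ and $\mathrm{FIX}=\mathrm{OPT}=q^K$.

Our negative results use corridors, in Section 5.1 with two additional nodes. They remain valid if (2) is an equation, or if a polynomial rule must be feasible on the convex hull of the scenarios, because both changes only remove rules.

## 3 The Exact Threshold

### 3.1 Profiles

A *$(K,q)$-profile* is a real polynomial $Q$ with

$$Q(x)\ge0\quad(x=0,\dots,K),\qquad Q(x+1)\le qQ(x)\quad(x=0,\dots,K-1).$$

One may think of $Q(x)$ as the flow that is reported after $x$ bad nodes. We define

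$$v(d,K,q)=\max\{Q(K):\ Q\text{ is a }(K,q)\text{-profile},\ \deg Q\le d,\ Q(0)\le1\}.$$

This is a linear program with $d+1$ variables. Its value lies in $[0,q^K]$ and is nondecreasing in $d$ and $q$. For $d\ge K$ it equals $q^K$, by interpolation.

**Theorem 1.** *Let $1\le d<K$, $q\in(0,1)$ and $v=v(d,K,q)$.*

*(a) For every plan in a $q$-bounded instance, there is a rule of degree $d$ with the same improvements that delivers at least $v/q^K$ times as much as the plan in every scenario. In particular,*

$$\mathrm{OPT}_d\ \ge\ \frac{v}{q^K}\,\mathrm{FIX}\ \ge\ v\cdot\mathrm{NOM}\ \ge\ v\cdot\mathrm{OPT}.$$

*(b) We have $\lim_{n\to\infty}\mathrm{OPT}_d(\mathcal C_n)=v$.*

Hence the guarantees with respect to $\mathrm{FIX}$ and $\mathrm{NOM}$ are best possible. The infimum of $\mathrm{OPT}_d/\mathrm{OPT}$ over all $q$-bounded instances with $\mathrm{OPT}>0$ lies between $v$ and $v/q^K$.

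*Proof of (a).* Let $Q$ be an optimal profile. As the instance is $q$-bounded, there are $\tau_j\in[0,1]$ with
$$p_j(z,\{j\})=\bigl(1-(1-q)\tau_j\bigr)\,p_j(z,\emptyset).$$
Let $\xi_j\in\{0,1\}$ be independent random variables with mean $\tau_j$. For an arc $a$ on a route $R$, let $\lambda_{R,a}$ be the nominal flow of the route on $a$. Let $N_{R,a}(w)$ be the sum of $\xi_j$ over the nodes $j\in w$ that precede $a$ on $R$. We set

$$f_a(w)=\sum_{R\ni a}\lambda_{R,a}\ \mathbb E\,Q(N_{R,a}(w)).$$

For fixed $\xi$, the number $N_{R,a}(w)$ is linear in the indicator vector of $w$, so $f$ has the form (3). Constraints (1) hold because $0\le Q\le1$ on $\{0,\dots,K\}$.

We check (2) route by route. Let $a$ and $a'$ be the arcs of $R$ that enter and leave $j$, so that $\lambda_{R,a'}=p_j(z,\emptyset)\lambda_{R,a}$. If $j\notin w$, then $N_{R,a'}=N_{R,a}$. If $j\in w$, then $N_{R,a}\le K-1$, and
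$$\mathbb E\,Q(N_{R,a}+\xi_j)\le(1-\tau_j+q\tau_j)\,\mathbb E\,Q(N_{R,a}).$$
In both cases (2) holds.

Finally, $Q(x)/q^x$ is nonincreasing on $\{0,\dots,K\}$, so $Q(x)\ge(v/q^K)q^x$. On the last arc $a$ of $R$, the quantity $\lambda_{R,a}\,\mathbb E\,q^{N_{R,a}(w)}$ is exactly what the route delivers in scenario $w$. The displayed inequalities now follow from (5). □

Part (b) says that on long corridors nothing is gained from knowing the positions of the bad nodes, as opposed to their number. It is proved in Appendix A.

### 3.2 A Moment Problem

Let $Y_q$ be geometrically distributed, with $\Pr(Y_q=y)=(1-q)q^y$ for $y\ge0$. For given $d$ and $K$, we call $q\in(0,1)$ *matchable* if some random variable with values in $\{0,\dots,K-1\}$ has the same first $d$ moments as $Y_q$. Recall that $\mathbb E\binom{Y_q}{k}=r^k$, where $r=q/(1-q)$.

**Lemma 2.** *Let $1\le d<K$. There is a largest matchable number $q^*=q^*(d,K)$, and $q^*\ge1/(d+1)$. Moreover:*

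*(a) $v(d,K,q)>0$ if and only if $q>q^*$.*

*(b) A nonzero $(K,q)$-profile of degree at most $d$ exists if and only if $q\ge q^*$.*

*(c) There is $\kappa>0$ such that $v(d,K,q^*+\delta)\ge\kappa\delta$ for all sufficiently small $\delta>0$.*

*Proof.* For $q=1/(d+1)$ we have $r=1/d$. The coefficient of $\zeta^i$ in $\sum_{k=0}^dr^k(\zeta-1)^k$ is $\sum_{k=i}^d(-1)^{k-i}\binom kir^k$. This alternating sum has nonincreasing terms, so it is nonnegative. The polynomial is therefore the generating function of a distribution on $\{0,\dots,d\}$ with the required moments. The matchable numbers form a closed subset of $(0,1)$, and comparing means shows that they are at most $1-1/K$. Hence $q^*$ exists.

(a) For a polynomial $Q$, set $P(y)=Q(K-y)$ and $R(y)=qP(y+1)-P(y)$. As $q\ne1$, the map $Q\mapsto R$ is a bijection of the polynomials of degree at most $d$. By telescoping,
$$Q(K)=P(0)=-\sum_{y\ge0}q^yR(y)=-\frac{\mathbb E\,R(Y_q)}{1-q}.$$
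The polynomial $Q$ is a profile if and only if $Q(K)\ge0$ and $R\ge0$ on $\{0,\dots,K-1\}$. So $v=0$ if and only if every $R$ of degree at most $d$ that is nonnegative on this set satisfies $\mathbb E\,R(Y_q)\ge0$. By Farkas' lemma, this says that $q$ is matchable. As $v$ is nondecreasing in $q$, claim (a) follows.

(b), (c) For $q>q^*$, there is a profile with $Q(0)=1$ by (a). Its values on $\{0,\dots,K\}$ lie in $[0,1]$, so letting $q\downarrow q^*$ along a subsequence gives such a profile for $q^*$.

Conversely, let $Q$ be a nonzero $(K,q)$-profile of degree at most $d$. Then $Q(0)>0$. If $Q(K)>0$, then $q>q^*$ by (a). Otherwise, let $m$ be the first zero of $Q$ in $\{1,\dots,K\}$. Then $Q$ vanishes on $\{m,\dots,K\}$, so $K-m<d$. Let $D$ be the polynomial of degree at most $K-m$ that equals $q^x$ on these points, and set $Q_\delta=Q+\delta D$.

For $m\le x<K$, we have $Q_\delta(x+1)=qQ_\delta(x)>0$. For $x<m$, we have $Q(x)>0$. Hence there is a constant $C>0$ such that $Q_\delta(x)>0$ and $Q_\delta(x+1)\le(q+C\delta)Q_\delta(x)$ for all small $\delta>0$. Thus $Q_\delta$ is a $(K,q+C\delta)$-profile with $Q_\delta(K)=\delta q^K$. By (a), this gives $q\ge q^*$. Applied to $q=q^*$, it gives (c). □

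### 3.3 The Three Regimes

**Theorem 3.** *Let $1\le d<K$ and $q\in(0,1)$.*

*(a) If $q>q^*(d,K)$, then $\mathrm{OPT}_d\ge v\cdot\mathrm{OPT}$ for all $q$-bounded instances, where $v=v(d,K,q)>0$.*

*(b) If $q=q^*(d,K)$, then $\mathrm{OPT}_d(\mathcal C_n)\to0$, but $\mathrm{OPT}_d(\mathcal C_n)=\Omega(1/n)$.*

*(c) If $q<q^*(d,K)$, there is $N=N(d,K,q)$ such that every rule of degree $d$ on $\mathcal C_n$ delivers at most $2^{-\lfloor n/N\rfloor}$, even when no node is bad.*

*Proof.* Part (a) and the convergence in (b) follow from Theorem 1 and Lemma 2(a).

For the lower bound in (b), let $n$ be large and $q'=q+1/n$. Let $Q$ be optimal for $v(d,K,q')$. The rule
$$f_j(w)=(q/q')^j\,Q(|w\cap\{1,\dots,j\}|)$$
satisfies (6). By Lemma 2(c), it delivers at least $e^{-1/q}\kappa/n$.

Part (c) is proved in Appendix A. □

The constant rule $f_j=q^j$ delivers $q^n$, so the value in case (c) is $e^{-\Theta(n)}$. In some cases the threshold has a closed form.

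**Proposition 4.** *For $1\le d<K$, we have $q^*(d,K)\le1-d/K$, with equality for $d\in\{1,2,K-1\}$. For $q\ge1-1/K$, we have $v(1,K,q)=1-K(1-q)$.*

*Proof.* The polynomial $\binom{K-x}{d}$ is a nonzero $(K,1-d/K)$-profile, so the inequality follows from Lemma 2(b). For equality, we show that $q=1-d/K$ is matchable.

- For $d=1$, we have $r=K-1$. Take the constant $K-1$.
- For $d=2$, we have $r=(K-2)/2$. The variable $Y\in\{0,K-1\}$ with mean $r$ satisfies $\mathbb E\binom Y2=r(K-2)/2=r^2$.
- For $d=K-1$, we have $q=1/(d+1)$, which is covered by Lemma 2.

Finally, an affine profile $1-\beta x$ needs $\beta\ge1-q$, and $\beta=1-q$ is feasible if $K(1-q)\le1$. □

For instance, with $K=16$, the largest budget in the grid experiments of [GN16], affine rules have a guarantee precisely for $q>15/16$, and quadratic rules precisely for $q>7/8$. If $q\le1/K$, no degree below $K$ has a guarantee.

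## 4 The Degree for Large Budgets

Proposition 4 shows that any degree above $(1-q)K$ suffices. The true requirement is smaller by the factor $1+q$. Moreover, the ratio $\mathrm{OPT}_d/\mathrm{OPT}$ on long corridors jumps from almost zero to almost one within a narrow window of degrees.

**Theorem 5.** *For every $q\in(0,1)$, there are constants $\kappa,C>0$ such that the following holds for all $K\ge2$ and $d\ge1$. Let*
$$d_0=\frac{1-q}{1+q}\,K,\qquad E=C\,K^{1/3}(\log K)^{2/3}.$$

*(a) If $d\ge d_0+E$, then $v(d,K,q)\ge(1-1/K)\,q^K$. In particular, $\mathrm{OPT}_d\ge(1-1/K)\,\mathrm{FIX}$ for all $q$-bounded instances.*

*(b) If $d\le d_0-E$, then for all $n\ge K$,*
$$\mathrm{OPT}_d(\mathcal C_n)\le q^K\exp\left(-\kappa\,\frac{(d_0-d)^{3/2}}{\sqrt K}\,\bigl(\lfloor n/K\rfloor-1\bigr)\right).$$

A proof is given in Appendix B. It follows that the smallest degree with a guarantee independent of the network size is $d_0+O(K^{1/3}\log^{2/3}K)$. For example, if bad nodes halve the flow, this degree is asymptotically $K/3$.

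Part (b) does not use Ramsey's theorem, and it does not need long corridors. If $d\le(1-\varepsilon)d_0$ for a fixed $\varepsilon>0$, a corridor with $2K$ nodes already loses a factor that is exponential in $K$.

## 5 Consequences for Evacuation Planning

### 5.1 The Choice of Improvements

A planner may use a rule only to select the improvements, and route optimally afterwards. This does not avoid the threshold.

**Corollary 6.** *Let $1\le d<K$ and $q\le q^*(d,K)$. For every $\varepsilon>0$, there is a $q$-bounded instance with unit costs and $B=1$ in which the improvement that is optimal for degree $d$ has a two-stage value of at most $\varepsilon\cdot\mathrm{OPT}$.*

*Proof.* Let $\theta=\mathrm{OPT}_d(\mathcal C_n)>0$, where $n\ge K$ is so large that $2\theta\le\min\{1,\varepsilon q^K\}$. The supply and all capacities are one. We connect $s$ to two nodes with $\underline p=\overline p=0$. The first has $\hat p=1$ and leads to $t$ through $\mathcal C_n$. The second has $\hat p=2\theta$ and leads directly to $t$.

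Improving the first node gives the two-stage value $q^K$, but at most $\theta$ for rules of degree $d$. Improving the second gives $2\theta$ in both senses. Every other choice gives zero. □

For $q>q^*$, on the other hand, Theorem 1 shows that the selected improvements have a two-stage value of at least $v\cdot\mathrm{OPT}$.

### 5.2 Sign Restrictions in the Affine Counterpart

The affine counterpart (61)–(72) of [GN16] uses flows $f_j=\phi_j+\sum_\ell\Phi_{j\ell}p_\ell$ and additionally requires $\phi,\Phi\ge0$. This removes the range $q>1-1/K$ in which affine rules have a guarantee.

**Proposition 7.** *For all $K\ge1$ and $q\in(0,1)$, an affine rule on $\mathcal C_n$ with $\phi,\Phi\ge0$ delivers at most $\bigl(2q/(1+q)\bigr)^{\lfloor n/2\rfloor}$.*

*Proof.* Let $a_j=f_j(\emptyset)$. The differences $a_j-f_j(\{\ell\})=(1-q)\Phi_{j\ell}$ are nonnegative, and their sum over $\ell$ is at most $(1-q)a_j$. For $j\ge2$ and $\ell\in\{j-1,j\}$, Constraints (6) give $f_j(\{\ell\})\le qf_{j-2}(\{\ell\})\le qa_{j-2}$. Hence $2(a_j-qa_{j-2})\le(1-q)a_j$, that is, $a_j\le\frac{2q}{1+q}a_{j-2}$. □

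Without the sign restrictions, affine rules are exact for $K=1$. Dropping them therefore changes the worst-case behavior of the method.

## 6 Conclusion

We determined exactly when polynomial decision rules for robust flows with losses have a guarantee that is independent of the network size. The answer is given by a moment problem for the geometric distribution. For fixed $q$, it requires a degree of about $K(1-q)/(1+q)$. The obstruction is a single path, so it comes from accounting for the losses and not from the choice of routes.

Two questions remain open. Above the threshold, our guarantee is tight with respect to fixed routes and to the nominal optimum, but with respect to the fully adaptive optimum it is determined only up to a factor $q^K$. At the threshold, we do not know whether the lower bound $\Omega(1/n)$ is tight. Our results concern the worst case, and they make no prediction for wide networks such as grids.

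## References

[AA22] A. Aggarwal and J. Alman. Optimal-degree polynomial approximations for exponentials and Gaussian kernel density estimation. arXiv:2205.06249, 2022.

[AGL19] P. Awasthi, V. Goyal, and B. Y. Lu. On the adaptivity gap in two-stage robust linear optimization under uncertain packing constraints. *Mathematical Programming*, 173, 2019.

[BFZ21] A. Borichev, K. Fouchet, and R. Zarouf. On the Fourier coefficients of powers of a Blaschke factor and strongly annular functions. arXiv:2107.00405, 2021.

[BG12] D. Bertsimas and V. Goyal. On the power and limitations of affine policies in two-stage adaptive optimization. *Mathematical Programming*, 134, 2012.

[BGL15] D. Bertsimas, V. Goyal, and B. Y. Lu. A tight characterization of the performance of static solutions in two-stage adjustable robust linear optimization. *Mathematical Programming*, 150, 2015.

[BIP11] D. Bertsimas, D. A. Iancu, and P. A. Parrilo. A hierarchy of near-optimal policies for multistage adaptive optimization. *IEEE Transactions on Automatic Control*, 56, 2011.

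[BKLW22] C. Biefel, M. Kuchlbauer, F. Liers, and L. Waldmüller. Robust static and dynamic maximum flows. arXiv:2202.10880, 2022.

[BNS13] D. Bertsimas, E. Nasrabadi, and S. Stiller. Robust and adaptive network flows. *Operations Research*, 61, 2013.

[BTGGN04] A. Ben-Tal, A. Goryashko, E. Guslitzer, and A. Nemirovski. Adjustable robust solutions of uncertain linear programs. *Mathematical Programming*, 99, 2004.

[EG21] O. El Housni and V. Goyal. On the optimality of affine policies for budgeted uncertainty sets. *Mathematics of Operations Research*, 46, 2021.

[GN16] M. Goerigk and I. A. Ndiaye. Robust flows with losses and improvability in evacuation planning. *EURO Journal on Computational Optimization*, 4, 2016.

[Lec26] V. Leclère. When is affine recourse universally exact in two-stage robust linear programs? arXiv:2612.13389, 2026.

[MP69] M. Minsky and S. Papert. *Perceptrons.* MIT Press, 1969.

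[NS95] M. Naor and L. Stockmeyer. What can be computed locally? *SIAM Journal on Computing*, 24, 1995.

[Pré90] A. Prékopa. The discrete moment problem and linear programming. *Discrete Applied Mathematics*, 27, 1990.

[Way99] K. D. Wayne. *Generalized Maximum Flow Algorithms.* PhD thesis, Cornell University, 1999.

[Yao81] A. C.-C. Yao. Should tables be sorted? *Journal of the ACM*, 28, 1981.

## A Proofs of Theorem 1(b) and Theorem 3(c)

For a rule on $\mathcal C_n$, we define

$$M_j=\max\{f_j(w):\ w\subseteq\{j+1,\dots,n\},\ |w|\le K\}.$$

By (6), we have $1\ge M_0\ge M_1\ge\dots\ge M_n=f_n(\emptyset)$.

The next lemma extracts polynomials in two variables from a long window of the corridor. The variables $x$ and $y$ count the bad nodes of the window before and after an arc. The set $U$ consists of bad nodes beyond the window.

**Lemma 8.** *Let $1\le d<K$ and $\varepsilon>0$, and let $N$ be sufficiently large in terms of $K$ and $\varepsilon$. Let $f$ have the form (3) and satisfy (6), with $M_j\le1$ for some $j\le n-N$. Let $F\subseteq\{j+N+1,\dots,n\}$ be a scenario.*

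*Then there are polynomials $D_U(x,y)$ for $U\subseteq F$, of total degree at most $d-|U|$ and with coefficients bounded in terms of $K$. (For $|U|>d$, this means $D_U=0$.) Their sums $P_U=\sum_{U'\subseteq U}D_{U'}$ satisfy, for all integers $x,y\ge0$ with $x+y\le K-|U|$:*

*(i) $0\le\min_wf_{j+N}(w)\le P_U(x,y)\le1$;*

*(ii) $P_U(x+1,y-1)\le qP_U(x,y)+2\varepsilon$ if $y\ge1$;*

*(iii) $P_F(0,0)\ge f_{j+N}(F)$.*

*Proof.* Let $I=\{j+1,\dots,j+N\}$. For $h\in I$ and every scenario $w\subseteq I\cup F$, we have
$$0\le f_{j+N}(w)\le f_h(w)\le1.\tag{7}$$

We color each set $Z=\{h_1<\dots<h_r\}\subseteq I$ with $1\le r\le K+1$ by the list of the numbers
$$\bigl\lfloor f_{h_i}\bigl((Z\setminus\{h_i\})\cup U\bigr)/\varepsilon\bigr\rfloor,\qquad 1\le i\le r,\quad U\subseteq F,\quad r-1+|U|\le K.$$
The number of colors is bounded in terms of $K$ and $\varepsilon$. Applying Ramsey's theorem for $r=1,\dots,K+1$ in turn, we find $H\subseteq I$ with $|H|=2K+1$ on which the color depends only on $r$.

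This has the following meaning. Let $h\in H$, let $X\subseteq H$ consist of $x$ nodes before $h$, and let $Y\subseteq H$ consist of $y$ nodes after $h$. Then $f_h(X\cup Y\cup U)$ lies in an interval $J(x,y,U)$ of length $\varepsilon$ that does not depend on $h$, $X$ or $Y$.

Now let $h$ be the middle element of $H$, and let $H^-$ and $H^+$ be the $K$ elements before and after it. With $(x)_k$ denoting the falling factorial, we set
$$D_U(x,y)=\sum_{\substack{T^-\subseteq H^-,\ T^+\subseteq H^+\\ |T^-|+|T^+|+|U|\le d}}\Phi_h(T^-\cup T^+\cup U)\,\frac{(x)_{|T^-|}}{(K)_{|T^-|}}\,\frac{(y)_{|T^+|}}{(K)_{|T^+|}}.$$
By (4) and (7), each coefficient $\Phi_h(\cdot)$ in this sum has absolute value at most $2^d$. By (3), we have $P_U(x,y)=\mathbb E\,f_h(X\cup Y\cup U)$, where $X\subseteq H^-$ and $Y\subseteq H^+$ are independent uniform subsets of sizes $x$ and $y$. Together with (7), this gives (i) and (iii). It also shows that $P_U(x,y)\in J(x,y,U)$.

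For (ii), choose $X<h_1<h_2<h_3<Y$ in $H$ with $|X|=x$ and $|Y|=y-1$. This is possible as $x+y+2\le2K+1$. In the scenario $w=X\cup\{h_2\}\cup Y\cup U$, Constraints (6) give $f_{h_3}(w)\le qf_{h_1}(w)$. Since $f_{h_1}(w)\in J(x,y,U)$ and $f_{h_3}(w)\in J(x+1,y-1,U)$, claim (ii) follows. □

*Proof of Theorem 1(b).* Part (a) gives $\mathrm{OPT}_d(\mathcal C_n)\ge v$. For the converse, we apply Lemma 8 to an optimal rule, with $j=0$, $N=n$ and $F=\emptyset$. The polynomial $Q(x)=P_\emptyset(x,K-x)$ has degree at most $d$ and takes values in $[0,1]$ on $\{0,\dots,K\}$. It satisfies $Q(x+1)\le qQ(x)+2\varepsilon$ and $Q(K)\ge\mathrm{OPT}_d(\mathcal C_n)$.

As $n\to\infty$, we can let $\varepsilon\to0$. Along a suitable subsequence, $Q$ converges to a profile with $Q(0)\le1$ and $Q(K)\ge\limsup_n\mathrm{OPT}_d(\mathcal C_n)$. □

For exponential decay, we also need to control scenarios with fewer than $K$ bad nodes in the window.

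**Lemma 9.** *Let $1\le d<K$, $q<q^*(d,K)$ and $0\le i\le d$. Let $P(x,y)$ be a polynomial of total degree at most $d-i$. Assume that for all integers $x,y\ge0$ with $x+y\le K-i$, we have $P(x,y)\ge0$, and $P(x+1,y-1)\le qP(x,y)$ if $y\ge1$. Then $P=0$.*

*Proof.* If $Q$ is a $(k-1,q)$-profile, then $(k-x)Q(x)$ is a $(k,q)$-profile. Multiplying $i$ times and using Lemma 2(b), we see that every $(K-i,q)$-profile of degree at most $d-i$ is zero.

In particular, $P(x,K-i-x)$ is the zero polynomial, so $P=(K-i-x-y)\,P'$ for a polynomial $P'$. If $i=d$, then $P$ is constant and hence zero. Otherwise, the linear factor is positive for $x+y\le K-i-1$ and depends only on $x+y$. So $P'$ satisfies the assumptions for $i+1$, and the claim follows by downward induction on $i$. □

*Proof of Theorem 3(c).* It suffices to find $N$ such that $M_{j+N}\le M_j/2$ for all corridors, all rules of degree $d$, and all $j\le n-N$.

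Assume that no such $N$ exists. For every $N$, take a counterexample, scale it so that $M_j=1$, and let $F$ attain $M_{j+N}$. We apply Lemma 8 with $\varepsilon\to0$ as $N\to\infty$. Along a subsequence, $|F|$ is constant, so that we can identify the sets $F$ with each other, and all polynomials $D_U$ converge. The limits satisfy the degree bounds, (i), and (ii) with $\varepsilon=0$. By (iii), they also satisfy $P_F(0,0)\ge1/2$.

We show $D_U=0$ by induction on $|U|$. This holds by definition for $|U|>d$. Otherwise, the induction hypothesis gives $P_U=D_U$, which has degree at most $d-|U|$. Lemma 9 with $i=|U|$ shows that it vanishes. Hence $P_F=0$, a contradiction. □

## B Proof of Theorem 5

All constants in this appendix depend only on $q$. We set
$$\alpha=\frac{1+q}{1-q},\qquad b(\zeta)=\frac{\zeta-q}{1-q\zeta},$$
so that $d_0=K/\alpha$. Direct calculation gives

$$1-b(\zeta)=\frac{(1+q)(1-\zeta)}{1-q\zeta},\qquad|b(\zeta)|^2-1=\frac{(1-q^2)(|\zeta|^2-1)}{|1-q\zeta|^2}.\tag{8}$$

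Let $\mathcal R_m$ be the space of functions $\pi(\zeta)/(1-q\zeta)^{m+1}$, where $\pi$ is a real polynomial of degree at most $m$. By partial fractions, their Taylor coefficients are exactly the sequences $g(y)=q^yP(y)$ with $\deg P\le m$.

The discrete Laguerre functions $e_k=\sqrt{1-q^2}\,b^k/(1-q\zeta)$, for $k=0,\dots,m$, form a basis of $\mathcal R_m$. It is orthonormal for the $\ell^2$ norm of the coefficients, since the Poisson formula gives $\langle e_k,e_l\rangle=b(q)^{k-l}$ for $k\ge l$, and $b(q)=0$.

The function $\psi(\sigma)=\log b(e^\sigma)$ is analytic near $0$. It is odd because $b(1/\zeta)=1/b(\zeta)$. It has $\psi'(0)=\alpha$, and its real part vanishes on the imaginary axis. Hence there are $\delta_0\in(0,1/2]$ with $qe^{\delta_0}<1$ and $C_0>0$ such that $|\psi'(\sigma)-\alpha|\le C_0|\sigma|^2$ for $|\sigma|\le\delta_0$. Integrating horizontally from the imaginary axis, we get for such $\sigma$

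$$\psi(\sigma)\le\alpha\sigma+C_0\sigma^3\quad\text{if }\sigma\ge0,\qquad\operatorname{Re}\psi(\sigma)\le(\alpha-C_0|\sigma|^2)\operatorname{Re}\sigma\quad\text{if }\operatorname{Re}\sigma\le0.\tag{9}$$

### B.1 Part (a)

By enlarging $C$, we can ensure that $d\ge K$ whenever $K$ is below any given bound, and then the claim is trivial. So let $K$ be large. We set $\varepsilon=1/(8K^2)$, $\delta=(\log K/K)^{1/3}$ and
$$D=\Bigl\lceil\frac K{\alpha-C_0\delta^2}\Bigr\rceil,\qquad L=\lceil8/\delta\rceil,\qquad k=\Bigl\lceil\log_2\frac4{\delta\varepsilon}\Bigr\rceil.$$
The polynomial
$$H(\omega)=\omega^D\left(\frac{1+\omega+\dots+\omega^{L-1}}L\right)^k$$
satisfies $H(1)=1$. Its degree is $m=D+k(L-1)=d_0+O(K^{1/3}\log^{2/3}K)$.

Since $1-H(\omega)$ is divisible by $1-\omega$, the first identity in (8) shows that $(1-H(b(\zeta)))/(1-\zeta)$ belongs to $\mathcal R_{m-1}$. Let $g(y)$ be its Taylor coefficients. We claim that

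$$|g(y)-1|\le\varepsilon\qquad\text{for }y=0,\dots,K.\tag{10}$$

Let $\Gamma$ be the path from $-i\pi$ to $i\pi$ along the imaginary axis that avoids $0$ on the left half of the circle $|\sigma|=\delta$. Its image under the exponential map lies in the closed unit disc, avoids $1$, and winds once around $0$. By Cauchy's formula,
$$1-g(y)=\frac1{2\pi i}\int_\Gamma\frac{H(b(e^\sigma))}{1-e^\sigma}\,e^{-y\sigma}\,d\sigma.$$

On $\Gamma$ we have $|1-e^\sigma|\ge\delta/2$. By (8), also $|b|\le1$ and $|1-b|\ge\delta/2$. The second factor of $H(b)$ is therefore at most $(4/(L\delta))^k\le2^{-k}$ in absolute value.

Next, $|b^De^{-y\sigma}|=1$ on the straight parts of $\Gamma$. On the half circle it is at most $1$, by (9) and $D(\alpha-C_0\delta^2)\ge K\ge y$. As $\Gamma$ has length at most $4\pi$, we obtain $|1-g(y)|\le4\cdot2^{-k}/\delta\le\varepsilon$. This proves (10).

Now set $\tilde g(y)=(1+4\varepsilon y)\,g(y)$. Then $\tilde g(y)=q^yP(y)$ with $\deg P\le m$. For $0\le y<K$, (10) gives
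$$\tilde g(y+1)-\tilde g(y)\ge4\varepsilon(1-\varepsilon)-2\varepsilon(1+4\varepsilon K)\ge0.$$
Hence
$$Q(x)=\frac{P(K-x)}{P(K)}=q^x\,\frac{\tilde g(K-x)}{\tilde g(K)}$$
is a $(K,q)$-profile of degree at most $m$ with $Q(0)=1$. It satisfies
$$\frac{Q(K)}{q^K}\ge\frac{1-\varepsilon}{(1+\varepsilon)(1+4\varepsilon K)}\ge1-\frac1K.$$
The statement on $\mathrm{FIX}$ follows from Theorem 1(a) if $d<K$, and from $\mathrm{OPT}_K=\mathrm{OPT}$ otherwise. □

### B.2 Part (b)

Let $\Delta=K-\alpha d=\alpha(d_0-d)$. We set $\kappa_1=\min\{\delta_0,(2C_0)^{-1/2}\}$, $\sigma=\kappa_1\sqrt{\Delta/K}$ and $\rho=e^\sigma$.

We first bound the tail of an arbitrary sequence $g(y)=q^yP(y)$ with $\deg P\le d$. On the circle $|\zeta|=\rho$, (8) gives $1\le|b(\zeta)|\le b(\rho)$. Expanding the generating function of $g$ in the basis $e_0,\dots,e_d$ and using the Cauchy–Schwarz inequality, we see that on this circle it is bounded by $\|g\|_2\sqrt{d+1}\,b(\rho)^d/(1-q\rho)$. Parseval's identity on the circle then gives

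$$\sum_{y\ge K}g(y)^2\le\eta^2\|g\|_2^2,\qquad\eta=\frac{\sqrt{d+1}}{1-qe^{\delta_0}}\,e^{d\psi(\sigma)-K\sigma}.$$

By (9), we have $d\psi(\sigma)-K\sigma\le-\Delta\sigma+C_0K\sigma^3\le-\Delta\sigma/2$. Our assumption on $d$ implies $\Delta^{3/2}/\sqrt K\ge C^{3/2}\log K$. For sufficiently large $C$, we therefore have
$$\gamma:=\sqrt{2K}\,\eta\le\exp\left(-\frac{\kappa_1\Delta^{3/2}}{4\sqrt K}\right)\le\frac12.$$
In particular $\eta^2\le1/2$, so that

$$g(K)^2\le\frac{\eta^2}{1-\eta^2}\sum_{y<K}g(y)^2\le\gamma^2\max_{0\le y<K}g(y)^2.\tag{11}$$

Now consider a rule of degree $d$ on $\mathcal C_n$, with $M_j$ as in Appendix A. Let $j\le n-K$, and let $F$ attain $M_{j+K}$. We add dummy elements to $F$ to obtain a set $F^+$ of size $K$. For $x=0,\dots,K$, let $X$ be a uniform $x$-subset of $\{j+1,\dots,j+K\}$, and let $Y$ be an independent uniform $(K-x)$-subset of $F^+$. We define
$$Q(x)=\mathbb E\,f_{j+K}\bigl(X\cup(Y\cap F)\bigr).$$

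As in the proof of Lemma 8, (3) shows that $Q$ is a polynomial of degree at most $d$. We have $Q(0)=M_{j+K}$, and (6) gives $0\le Q(x)\le q^xM_j$. Thus $g(y)=q^yQ(K-y)$ satisfies $0\le g(y)\le q^KM_j$ for $0\le y\le K$, and $g(K)=q^KM_{j+K}$. By (11),
$$M_{j+K}\le\gamma M_j.$$

Finally, let $w$ consist of the last $K$ nodes of the corridor. Then
$$f_n(w)\le q^Kf_{n-K}(w)\le q^KM_{n-K}\le q^K\gamma^{\lfloor n/K\rfloor-1}.$$
As $\Delta\ge d_0-d$, the claim follows with $\kappa=\kappa_1/4$. □
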